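# The Cycle-Free BP Threshold as a Worst Case for Regular LDPC Codes with Disjoint Cycles or Strong Expansion over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density evolution gives the threshold $\epsilon_{\rm BP}$ of belief propagation (BP) decoding for $(l,r)$-regular low-density parity-check (LDPC) codes over the binary erasure channel (BEC) when short cycles are rare. We ask how the threshold moves when they are not, for $l,r\ge3$. Planting a small density of disjoint cycles of any one length $2k\ge4$ raises it, and we give the first-order gain in closed form. We then prove that the cycle-free case is the worst one in two classes of individual code sequences. In the first, short cycles are asymptotically disjoint, and finitely many pairs $(r,k)$ are excluded for each $l$. In the second, there are no 4-cycles and the spectral expansion is sufficiently strong, which requires large $r$; here cycles may overlap, and decoding is up to a small residual fraction. In both classes, an expanding sequence with a positive density of cycles decodes strictly beyond $\epsilon_{\rm BP}$.

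## I. Introduction

This paper is about $(l,r)$-regular LDPC codes [1] with $l,r\ge3$, used over the BEC with erasure probability $\epsilon$ and decoded by BP. Write $\mathrm{P_b}(G,\epsilon,t)$ for the bit error probability of a Tanner graph $G$ after $t$ iterations, and $\mathrm{P_b}(n,\epsilon,t)$ for its average over the standard ensemble of block length $n$. Almost all neighborhood graphs in that ensemble are trees, so $\mathrm{P_b}(\infty,\epsilon,t)$ and the threshold $\epsilon_{\rm BP}$ follow from density evolution [2]. Mori, Kasai, Shibuya and Sakaniwa [3] accounted for the few cycles that do occur by computing the coefficient $\alpha$ in
$$\mathrm{P_b}(n,\epsilon,t)=\mathrm{P_b}(\infty,\epsilon,t)+\alpha(\epsilon,t)/n+o(1/n).$$
For the $(3,6)$-regular ensemble they found $\alpha(0.425,t)<0$ for $t\le39$. Thus, just below the threshold, graphs with a few cycles can outperform the tree, although code designers usually try to remove cycles. This suggests a question: *among regular Tanner graphs, is the threshold of the tree a best case or a worst case?*

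For $l=2$ the question concerns percolation, where path counting shows that the tree has the lowest critical probability. For $l\ge3$ two effects compete. A cycle makes two messages positively correlated. This is harmful when they meet at a variable node and helpful when they meet at a check node.

The closest earlier work is [3] and its sequel [4], which evaluates $\lim_{t\to\infty}\alpha(\epsilon,t)$ for regular ensembles. The homogeneous case of our Lemma 1 is close to that calculation, and similar sums over cycles appear in statistical physics [5]. These works treat corrections of order $1/n$, which do not move the threshold. Random graphs with planted cycles come from network science [6]. There, triangles and cliques are known to shift the onset of cascades in either direction [7], [8]. Spatial coupling also raises the BP threshold, but it does so through an irregular boundary [9]. We know of no earlier result that exhibits $\epsilon_{\rm BP}$ as a minimum over classes of regular graphs with many short cycles.

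Our results can be summarized as follows.

*A small density $q$ of planted $2k$-cycles changes the threshold to*
$$\epsilon_{\rm BP}+\theta_kq+O(q^2),\qquad \theta_k>0\ \text{ for all } l,r\ge3,\ k\ge2 .$$
*No asymptotically disjoint arrangement of cycles lowers the threshold, apart from finitely many pairs $(r,k)$ for each $l$. Up to a small residual error, neither does any arrangement of cycles in a sufficiently strong expander without 4-cycles.*

## II. Main result

Put $\bar x=1-x$, $\kappa=(l-1)(r-1)$ and $\mu=1/\kappa$.

**Proposition 1 (Density evolution [2]).** *The threshold of the $(l,r)$-regular ensemble is*
$$\epsilon_{\rm BP}=\min_{0<x\le1}\frac{x}{(1-\bar x^{\,r-1})^{l-1}} .$$

The logarithmic derivative of this ratio is $x^{-1}\bigl(1-\kappa/\sum_{j=0}^{r-2}\bar x^{-j}\bigr)$. Hence the minimizer $x_*$ is unique and nondegenerate. With $y_*=1-\bar x_*^{\,r-1}$ we have
$$x_*/\bar x_*=u,\qquad y_*/\bar y_*=\kappa u,$$
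where $u$ is the positive root of $(1+u)^{r-1}=1+\kappa u$.

For a sequence $\mathbf G=(G_n)$ of $(l,r)$-regular Tanner graphs with block length $n\to\infty$, define
$$\mathrm{P_b}(\mathbf G,\epsilon)=\lim_{t\to\infty}\limsup_{n\to\infty}\mathrm{P_b}(G_n,\epsilon,t).$$
The *threshold* of $\mathbf G$ is the supremum of the $\epsilon$ at which this vanishes. For an ensemble, we average over $G_n$ first.

In the *planted ensemble* we lay down $\lfloor qn\rfloor$ node-disjoint cycles of length $2k$ and match all remaining sockets uniformly at random. The degrees and the design rate are unchanged.

**Theorem 1 (The threshold shift due to planted cycles).** *Let $l,r\ge3$ and $k\ge2$. As $q\to0$, the planted ensemble has threshold $\epsilon_{\rm BP}+\theta_kq+O(q^2)$, where*
$$\theta_k=\frac{\epsilon_{\rm BP}}{lu}\,\frac{k}{\kappa^{k}}\,(A_k-B_k),$$
$$A_k=(l-1)(r-2)\bigl(k(1-\mu)u-\mu\bigr),\qquad B_k=(l-2)\bigl(k(1-\mu)+1+\mu+\mu/u\bigr).$$
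*Moreover $A_k\ge\frac{13}{12}B_k$, so $\theta_k>0$.*

Here $A_k$ is the gain at the check nodes of a cycle, and $B_k$ is the loss at its variable nodes.

The next two theorems concern deterministic sequences without multiple edges. We use three definitions.

- $\mathbf G$ has *positive cycle density* if, for some $k$ and some $\varphi>0$, at least $\varphi n$ variable nodes lie on $2k$-cycles for all large $n$.
- $\mathbf G$ has *asymptotically disjoint cycles* if, for each fixed $L$, only $o(n)$ nodes lie on two cycles of length at most $L$.
- $\mathbf G$ is *expanding* if there is $h>0$ such that every set $T$ of variable nodes satisfies $|\partial T|\ge h|T|(n-|T|)/n$. Here $\partial T$ consists of the variable nodes outside $T$ that share a check node with $T$.

**Theorem 2 (The threshold of codes with disjoint cycles).** *For each $l\ge3$ there is a finite set $\mathcal E_l$ of pairs $(r,k)$ with the following property. Let $r\ge3$, and let $\mathbf G$ be $(l,r)$-regular, with asymptotically disjoint cycles and with no $2k$-cycle for $(r,k)\in\mathcal E_l$. Then its threshold is at least $\epsilon_{\rm BP}$. If $\mathbf G$ is also expanding and has positive cycle density, its threshold is strictly greater than $\epsilon_{\rm BP}$.*

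The cycles may have any density and any mixture of allowed lengths. A constant lower bound on the girth avoids $\mathcal E_l$, and for large $r$ no such bound is needed. Section VI shows that some exceptions are necessary.

The *check graph* of $G$ has the check nodes as vertices. Two of them are adjacent when they share a variable node.

**Theorem 3 (The bit error probability of strong expanders).** *For each $l\ge3$ and $\eta>0$ there is $\zeta>0$ with the following property. Let $r\ge3$, and let $\mathbf G$ be $(l,r)$-regular without 4-cycles. Suppose that all adjacency eigenvalues of each check graph, except the largest, lie in $[-\zeta r,\zeta r]$. Then*
$$\mathrm{P_b}(\mathbf G,\epsilon)\le\eta\,\epsilon_{\rm BP}\qquad\text{for every }\epsilon<\epsilon_{\rm BP}.$$
*If $\mathbf G$ has positive cycle density, this bound also holds for some $\epsilon>\epsilon_{\rm BP}$.*

For comparison, density evolution leaves a bit error probability of at least $y_*^l\epsilon_{\rm BP}\ge(5/7)^l\epsilon_{\rm BP}$ at every $\epsilon\ge\epsilon_{\rm BP}$. Theorem 3 thus locates the waterfall with no loss in $\epsilon$, although the girth may be 6.

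Its eigenvalue condition forces $r$ to be large. For large $r$ it holds for random graphs without 4-cycles, whose nontrivial eigenvalues are $O(\sqrt r)$ [10]. It still holds after a positive density of 6-cycles is created by well-separated edge switches, since these move the eigenvalues by $O(1)$.

## III. Proof of Theorem 1

### A. Messages on an isolated cycle

Let $\Gamma$ be a possibly infinite Tanner graph of bounded degree, and let $\epsilon<1$. By a *stopping set* we mean a possibly infinite set of erased variable nodes such that no check node has exactly one neighbor in it. As for finite graphs [11], BP never recovers a member of a stopping set, and the nodes that it never recovers form a stopping set.

For an edge $e=vc$, define two binary messages:

- $X_e=1$ if $v$ belongs to a stopping set of $\Gamma-e$;
- $Y_e=1$ if a neighbor of $c$ other than $v$ belongs to a stopping set of $\Gamma-c$.

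The message $X_e$ is an output of $v$ and an input of $c$, and $Y_e$ goes the other way. If all edges at a node are bridges, its inputs are independent, and the means $x_e,y_e$ of the messages obey the *tree rules*
$$x_e=\epsilon\prod_{e'\ni v,\,e'\ne e}y_{e'},\qquad \bar y_e=\prod_{e'\ni c,\,e'\ne e}\bar x_{e'} .$$

Let $C$ be a $2k$-cycle. The other edges at its nodes are its *side edges*, and $C$ is *isolated* if they are all bridges. Assume that $C$ is isolated.

A variable node $v\in C$ is *open* if it is erased and all its side inputs are 1. A check node $c\in C$ is *open* if all its side inputs are 0. These events are independent. Denote their probabilities by $a_v$ and $b_c$, and put $M=\prod_va_v\prod_cb_c$. Give a closed variable node the value 0 and a closed check node the value 1.

Unroll $C$ into a two-way infinite path whose nodes are open independently, with the same periodic probabilities. For $e=vc$ on $C$, let $x_e$ be the probability that the first closed node from $e$ in the direction of $v$ has value 1. Define $y_e$ likewise in the direction of $c$. These *unrolled means* obey the tree rules. Put
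$$K=\tfrac12\sum_{e\in C}(y_e-x_e).$$

Let $U_v$ be the probability that the path $C-v$ has no closed node, or that its first closed node from each end is a check node. Let $V_c$ be the probability that $C-c$ has a closed node and that the first one from each end is a variable node.

**Lemma 1.** *We have $0\le K\le k$, and for every edge $e=vc$ of $C$,*
$$a_vU_v=(1-M)x_ey_e+M(1+K),\qquad b_cV_c=(1-M)\bar x_e\bar y_e+MK .$$

*Proof.* Orient $C$ so that $e$ runs from $c$ to $v$. On $C$ itself, let $L$ and $R$ be the values of the first closed nodes behind and ahead of $e$, with $L=R=1$ if all nodes are open. Then
$$\Pr(L=0)=(1-M)\bar y_e,\qquad \Pr(R=1)=(1-M)x_e+M .$$

An *arc* is a forward path from a variable node to a check node. Its weight is the probability that its ends are closed and its inner nodes are open. The total weight $\Sigma$ of the arcs of $C$ is the expected number of changes $0\to1$ around $C$. The arcs through $e$ have total weight $\Pr(L=0,R=1)$.

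An arc of the unrolled path is an arc of $C$ lengthened by $m\ge0$ full turns. Lengthening multiplies the weight by $M^m$ and adds $m$ passages over $e$. Summing over $m$ gives
$$x_e\bar y_e=\frac{\Pr(L=0,R=1)}{1-M}+\frac{M\Sigma}{(1-M)^2},\qquad \frac{\Sigma}{1-M}=\sum_v\bar a_vy_v^+,$$
where $y_v^+$ is the unrolled input of $v$ from ahead. Changes $0\to1$ and $1\to0$ alternate around $C$, so the second identity also holds with the inputs $y_v^-$ from behind. The tree rules give $\sum_v\bar a_v(y_v^++y_v^-)=2K$. Hence $K=\Sigma/(1-M)\in[0,k]$ and
$$\Pr(L=0,R=1)=(1-M)x_e\bar y_e-MK .$$
Subtract this from the two marginals, and note that $\Pr(L=R=1)=a_vU_v$ and $\Pr(L=R=0)=b_cV_c$. ∎

A stopping set containing $v$ must continue along $C$ in both directions until it meets a closed check node or returns to $v$. The mean of a side output of $v$ is therefore given by the tree rule, with $U_v$ in place of the product of the two inputs from $C$. In the same way, $V_c$ replaces the product of the two factors $\bar x$ from $C$ at a check node.

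Consequently, on a side edge $f$, the tree-rule value of $x_f$ at $v$ is multiplied by $\rho_v$, and that of $\bar y_f$ at $c$ is multiplied by $\sigma_c$, where
$$\rho_v=1+M\Bigl(\frac{1+K}{x_ey_e}-1\Bigr),\qquad \sigma_c=1+M\Bigl(\frac{K}{\bar x_e\bar y_e}-1\Bigr).\tag{1}$$
In particular, $x_f$ exceeds its tree-rule value $x_f^\circ$ by at most
$$\epsilon(1+k)\prod_{v'\ne v}a_{v'}.\tag{2}$$
By continuity this bound also holds when $x_ey_e=0$.

For $K_*=k(y_*-x_*)$, the relations $x_*/\bar x_*=u$ and $y_*/\bar y_*=\kappa u$ give
$$(r-2)\Bigl(\frac{K_*}{\bar x_*\bar y_*}-1\Bigr)=(r-1)A_k,\qquad (l-2)u\Bigl(\frac{1+K_*}{x_*y_*}-1\Bigr)=B_k.\tag{3}$$

### B. The threshold shift

The local limit of the planted ensemble consists of single nodes and isolated cycles joined by bridges. The variable end and the check end of a bridge lie on a cycle with respective probabilities
$$\pi=\frac{kq(l-2)}{l-2kq},\qquad \pi'=\frac{kq(r-2)}{l-2kq}.$$
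Declare all messages beyond a given depth erased, and let that depth tend to infinity. This shows that the ensemble averages $x,y$ of the messages on a bridge form the largest solution of
$$x=\epsilon y^{l-3}\bigl((1-\pi)y^2+\pi U\bigr),\qquad \bar y=\bar x^{\,r-3}\bigl((1-\pi')\bar x^2+\pi'V\bigr).\tag{4}$$
Here $U,V$ are the polynomials $U_v,V_c$ evaluated at $a_v\equiv\epsilon y^{l-2}$ and $b_c\equiv\bar x^{\,r-2}$. Every variable node meets a bridge $e$, and it remains erased exactly when $X_eY_e=1$. So decoding succeeds exactly when $xy=0$.

Since $k\ge2$, the origin always solves (4). At $q=0$ the Jacobian of the update map at the origin is nilpotent. By the implicit function theorem, a fixed neighborhood of the origin contains no other solution when $(\epsilon,q)$ is near $(\epsilon_{\rm BP},0)$. By compactness, every other solution is then near $(x_*,y_*)$.

Near that point, (4) determines $y$ and $\epsilon=\hat\epsilon(x,q)$ as smooth functions of $(x,q)$. The minimum of $\hat\epsilon(\cdot,0)$ is nondegenerate, so the threshold is
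$$\min_x\hat\epsilon(x,q)=\epsilon_{\rm BP}+q\,\partial_q\hat\epsilon(x_*,0)+O(q^2).$$
At the critical point $a_v=x_*/y_*$ and $b_c=\bar y_*/\bar x_*$. Thus $M=\mu^k$, the unrolled means are $x_*,y_*$, and $K=K_*$. Differentiating (4) and using (1) and (3),
$$\frac{\partial_q\hat\epsilon}{\epsilon_{\rm BP}}=\frac kl\Bigl[(l-1)(r-2)\frac{\bar y_*}{y_*}(\sigma-1)-(l-2)(\rho-1)\Bigr]=\frac{k\mu^k}{lu}(A_k-B_k).$$

### C. The sign

Put $z=(r-2)u$ and $\nu=1/(r-1)\le1/2$. The equation for $u$ reads $l-1=\sum_i\binom{r-2}{i}u^i/(i+1)$, so
$$1+z/2\le l-1\le(e^z-1)/z.\tag{5}$$
Hence $z\ge1.25$ always, and $z\ge1.9$ if $l\ge4$. We have
$$A_2=2(l-1-\nu)z-1+\nu,\qquad B_2=(l-2)\Bigl(3-\frac{\nu}{l-1}+\frac{1-\nu}{(l-1)z}\Bigr).$$
For $l=3$ this gives $A_2-B_2\ge0.6(1-\nu)\ge0.3$ and $B_2\le3.4$. For $l\ge4$ it gives $A_2\ge3.8(l-2)$ and $B_2\le3.2(l-2)$. In both cases $A_2\ge\frac{13}{12}B_2$. Finally, $A_k/k$ increases with $k$ and $B_k/k$ decreases. ∎

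## IV. Proof of Theorem 2

The means now differ from edge to edge. We introduce a flux that cancels over the whole graph, and we show that any failure of the decoder would make its total positive.

From now on, constants and $O(\cdot)$ bounds depend only on $l$ unless stated otherwise. By (5), $y_*\ge5/7$, both $\bar x_*$ and $\bar y_*$ are bounded away from 0, and both $x_*$ and $\epsilon_{\rm BP}$ are of order $1/r$. Also $A_k,B_k=O(k)$. By Proposition 1, $\epsilon_{\rm BP}$ decreases in $r$ and is less than 1.

Since $\mathrm{P_b}$ increases with $\epsilon$, it suffices to treat $\epsilon/\epsilon_{\rm BP}$ close to 1. We may therefore assume that $\epsilon=O(1/r)$ and $\epsilon\le\epsilon_0$ for a constant $\epsilon_0<1$.

### A. The flux

Let $\xi(x)=-\log(1-x)$, and define
$$j_e=\xi(y_e)-(r-1)\xi(x_e),\qquad J(v)=\sum_{e\ni v}j_e,\qquad J(c)=-\sum_{e\ni c}j_e .$$
Under the tree rules $J(c)=0$, and at a variable node with inputs $y_1,\dots,y_l$ the value of $J(v)$ is
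$$S(v)=\sum_i\xi(y_i)-(r-1)\sum_i\xi\Bigl(\epsilon\prod_{j\ne i}y_j\Bigr).$$
Put $m_v=\max_iy_i$. Call $v$ *$\delta$-critical* if $|y_i-y_*|\le\delta$ for all $i$. We always take $\delta\le1/5$, so the inputs of such a node exceed $1/2$.

**Lemma 2.** *(a) At a $\delta$-critical node, $S(v)>0$ if $\epsilon<\epsilon_{\rm BP}$, and $S(v)\ge-O(\epsilon/\epsilon_{\rm BP}-1)$ otherwise.*

*(b) There is $s=s(l,\delta)>0$ such that $S(v)\ge sm_v$ at every other node whenever $\epsilon\le(1+s)\epsilon_{\rm BP}$.*

*Proof.* Let $g_i$ be the geometric mean of the $y_j$ with $j\ne i$. Then
$$S=\sum_i\bigl[\xi(y_i)-\xi(g_i)\bigr]+\sum_i\bigl[\xi(g_i)-(r-1)\xi(\epsilon g_i^{l-1})\bigr].$$
Apply the AM–GM inequality to each term of the power series of $\xi$. It shows that the first sum is nonnegative and vanishes only when all $y_i$ are equal. At $\epsilon=\epsilon_{\rm BP}$, Proposition 1 shows that each term of the second sum is nonnegative and vanishes only for $g_i\in\{0,y_*\}$. Part (a) follows, because $\partial S/\partial\epsilon$ is $O(r)$ and is negative at a critical node.

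For (b), we have $S\ge\xi(m_v)-O(m_v^2)$. This settles the cases where $m_v$ is near 0 or near 1. If (b) failed, there would be a sequence of degrees $r$ and noncritical inputs, with $m_v$ bounded away from 0 and 1, along which $S\to0$ at $\epsilon=\epsilon_{\rm BP}$. Along a subsequence, $y_*$ converges and all inputs converge to one number $g\in(0,1)$ with $|g-\lim y_*|\ge\delta$.

If $r$ stays bounded, this contradicts the first paragraph. Otherwise we may assume that $r\to\infty$ and $(r-1)\epsilon_{\rm BP}\to\beta$. Then $\xi(y)/y^{l-1}\ge\beta$ on $(0,1)$, with equality at both $g$ and $\lim y_*$. This is impossible, since $\xi(y)/y^{l-1}$ is strictly convex in $\log y$. ∎

For an isolated $2k$-cycle $C$, use the unrolled means on its edges and put
$$W(C)=\sum_{w\in C}J(w)-\sum_{v\in C}S(v),\qquad \tau=k^2\epsilon^{k-1}.$$

**Lemma 3.** *There are positive constants $\delta_0$, $d_0\le1$ and $d_1$ such that the following hold for $k\ge2$.*

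*(a) $W(C)\ge-d_1\tau\max_{v\in C}m_v$.*

*(b) If all variable nodes of $C$ are $\delta_0$-critical, and both $\tau$ and $|\epsilon/\epsilon_{\rm BP}-1|$ are at most $\delta_0$, then $W(C)\ge d_0rk^2M$ and $M\ge(d_0\epsilon)^k$.*

*Proof.* By (1),
$$W(C)=(r-2)\sum_{c\in C}\log\sigma_c-(r-1)\sum_f\bigl[\xi(x_f)-\xi(x_f^\circ)\bigr],$$
where $f$ ranges over the side edges at variable nodes.

Let $m=\max_vm_v$, so that $a_v\le\epsilon m$. Then $\sigma_c\ge1-(\epsilon m)^k$, and (2) gives $x_f-x_f^\circ\le(1+k)\epsilon^km$. Since $r\epsilon=O(1)$, this proves (a).

Suppose that the hypotheses of (b) hold with a small $\delta$ in place of $\delta_0$. On $C$, the quantities $x_e,\bar x_e,y_e,\bar y_e$, $x_f^\circ$ and $K$ equal their critical values up to factors $1+O(\delta)$. Both $\sigma_c-1$ and $\rho_v-1$ are $O(rkM)=O(\delta)$. Linearizing and using (3),
$$W(C)=k(r-1)M\bigl(A_k-B_k+O(\delta k)\bigr).$$
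Theorem 1 gives $A_k-B_k\ge B_k/12\ge k/16$, which proves the bound on $W(C)$ for small $\delta$. The bound on $M$ follows from $a_v\ge2^{2-l}\epsilon$ and $b_c\ge\bar y_e\ge\bar y_*-\delta$. ∎

### B. Summing the flux

Fix $\epsilon$, and root $G_n$ at a uniform variable node. Choose $n_t\to\infty$ with $\mathrm{P_b}(G_{n_t},\epsilon,t)\ge\mathrm{P_b}(\mathbf G,\epsilon)-1/t$, and let $(\Gamma,o)$ be a subsequential local weak limit of these graphs. By monotonicity in $t$,
$$\mathrm{P_b}(\mathbf G,\epsilon)\le\Pr(o\text{ is never recovered in }\Gamma).$$
Means of messages are taken over the channel, with $\Gamma$ fixed.

Such a limit satisfies the mass transport principle [12]: $\mathbb E\sum_vF(\Gamma,o,v)=\mathbb E\sum_vF(\Gamma,v,o)$ for every nonnegative measurable isomorphism-invariant $F$. Given a sum over nodes or finite subgraphs of $\Gamma$, divide each term equally among its variable nodes, or among its neighbors in the case of a check node. Write $\langle\cdot\rangle$ for the expected amount received by $o$. The principle allows us to regroup terms inside $\langle\cdot\rangle$ as in a finite graph. Each $j_e$ is bounded and occurs once with each sign, so
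$$\Bigl\langle\sum_wJ(w)\Bigr\rangle=0.\tag{6}$$

Take $\delta=\delta_0$, take $s\le\delta_0$ as in Lemma 2, and let $|\epsilon/\epsilon_{\rm BP}-1|\le s$. Let $\mathcal E_l$ consist of the pairs $(r,k)$ with $k\ge2$ for which $\tau>\min(\delta_0,s/(8d_1))$ at some such $\epsilon$. This set is finite because $\epsilon\le\epsilon_0$ and $\epsilon=O(1/r)$.

Under the hypotheses of Theorem 2, all cycles of $\Gamma$ are almost surely isolated. Use the true means on bridges and the unrolled means on cycles. Then (6) becomes
$$\mathbb ES(o)+\Bigl\langle\sum_CW(C)\Bigr\rangle=0 .$$
Let $H$ be the set of $\delta$-critical nodes, and let $p=\Pr(o\in H)$. Let $N_k$ be the probability that $o$ lies on a $2k$-cycle all of whose variable nodes are in $H$.

Any other cycle $C$ contains a node $v'\notin H$ with $m_{v'}\ge\frac14\max_{v\in C}m_v$. This is clear if $C$ misses $H$. Otherwise $C$ contains a path $v\,c\,v'$ with $v\in H$ and $v'\notin H$, and
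$$\tfrac12\le y_{vc}\le\bar b_c+x_{v'c}\le y_{v'c}+x_{v'c}\le2m_{v'} .$$
For such a cycle, Lemma 3(a) gives $W(C)\ge-\frac s2m_{v'}$. Lemmas 2(b) and 3(b) now give
$$\mathbb E[S(o);o\in H]+\frac s2\,\mathbb E[m_o;o\notin H]+\sum_k\psi_kN_k\le0,\tag{7}$$
where $\psi_k>0$ depends only on $l,r,k$.

If $\epsilon<\epsilon_{\rm BP}$, then (7) and Lemma 2(a) force $p=0$ and $m_o=0$ almost surely. The root meets a bridge $e$, and $Y_e=0$ implies that the root is recovered. This proves the first assertion.

Now suppose that $\mathbf G$ is expanding and has positive cycle density, with parameters $h$, $k$ and $\varphi$. Approximating the event $o\in H$ by events determined by finite neighborhoods gives
$$\Pr(o\in\partial H)\ge hp(1-p).$$
Every output of a node in $H$ is at least $(1-\epsilon_0)2^{1-l}\epsilon$, because $\rho_v\ge1-M$. Every output of a check node is at least each of its other inputs. For a side output and an input from the cycle, this follows from $1-V_c\ge\Pr(R=1)\ge x_e$; the other cases are immediate. So $m_v$ is bounded below on $\partial H$.

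For $\epsilon>\epsilon_{\rm BP}$, (7) therefore yields
$$d\,p(1-p)+\psi_kN_k\le O(\epsilon/\epsilon_{\rm BP}-1)\,p,$$
with $d=d(l,r,h)>0$. Since the cycles are disjoint, we also have $N_k\ge\varphi-k(1-p)$. If $\epsilon$ is close enough to $\epsilon_{\rm BP}$, independently of the limit $\Gamma$, the second term on the left forces $1-p\ge\varphi/(2k)$. The first term then forces $p=0$, and (7) again gives $m_o=0$. ∎

## V. Proof of Theorem 3

When cycles overlap, Lemma 1 does not apply directly. We show that their effects add up, with an error controlled by subgraphs with two cycles. The exchange argument below comes from disagreement percolation [13], and the counting of subgraphs is in the spirit of the lace expansion [14].

Let $(\Gamma,o)$ be a local limit as in Section IV. An entry of the $j$-th power of the adjacency matrix of a check graph is at most $(\zeta r)^j$ plus a term that vanishes as $n\to\infty$. Hence, between any two nodes of $\Gamma$, possibly equal,
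$$\#\{\text{paths with } j \text{ inner variable nodes}\}\le l^2(\zeta r)^j.\tag{8}$$
Counting closed walks of length 2 in the check graph also gives $1/r=O(\zeta^2)$.

For a $2k$-cycle $C$, put $\mathrm{wt}(C)=(2\epsilon)^k$, and let $\Omega(w)=\sum_{C\ni w}\mathrm{wt}(C)$. In sums over cycles, $k$ always denotes half the length. By (8), $\Omega(w)=O(\zeta)$ at every node, and at a variable node $v$,
$$\sum_{C\ni v}k\,\mathrm{wt}(C)=O(\zeta\epsilon).\tag{9}$$
An *ear* of $C$ is a path whose ends, possibly equal, lie on $C$, and which has no edge or inner node in $C$. Let $\Theta(C)$ be the sum of $(2\epsilon)^j$ over all ears, where $j$ is the number of inner variable nodes of the ear.

### A. Expansion in single cycles

For a node $w$, let $\mathbf x(w)=(\mathbb EX_e,\mathbb EY_e)_{e\ni w}$. Let $F_e$ be the input of $w$ on $e$, computed after deleting the other edges at $w$. Let $\mathbf x^\circ(w)$ be the vector whose inputs are $\mathbb EF_e$ and whose outputs follow from them by the tree rules. Put $D(w)=\mathbf x(w)-\mathbf x^\circ(w)$, and use the norm $\|\mathbf x\|=\sum_e(r|x_e|+|y_e|)$.

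The *model* of a cycle $C$ is an isolated copy of $C$ whose side inputs are independent and have their true means in $\Gamma$. For $w\in C$, let $D^C(w)$ be $D(w)$ computed in the model.

**Lemma 4.** *Every coordinate of $D(w)$ is $O(\Omega(w))$. Moreover, $\|D(w)\|=O(r\Omega(w))$, $\|D^C(w)\|=O(r\,\mathrm{wt}(C))$, and*
$$\Bigl\|D(w)-\sum_{C\ni w}D^C(w)\Bigr\|=O\Bigl(r\sum_{C\ni w}\mathrm{wt}(C)\,\Theta(C)\Bigr).$$

*Proof.* Take independent erasure patterns $\omega,\omega'$. Call a cycle *live* if each of its variable nodes is erased in at least one of them. Call an ear live if the same holds for its inner variable nodes.

*Step 1.* We write each coordinate of $D(w)$ as a sum of terms
$$a\,\mathbb E[Z;\ \text{some cycle in }\mathcal C\text{ is live}],\tag{10}$$
where $a$ is deterministic, $|a|,|Z|\le1$, and $\mathcal C$ is a family of cycles through $w$.

The true input on $e$ equals $F_e$ unless a cycle through $e$ is completely erased. So an input coordinate is a single term (10).

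For the output on $e$, number the other edges at $w$. Put $f_i=F_i$ at a variable node. At a check node, put $f_i=1-F_i$ and $\omega_w=1$. Unless a cycle through $w$ is completely erased, the output (complemented, at a check node) equals $\omega_w\prod_if_i$. Their difference gives one term (10). What remains is $\pm\mathbb E\omega_w$ times
$$\mathbb E\prod_if_i-\prod_i\mathbb Ef_i=\sum_j\mathrm{Cov}\Bigl(\prod_{i<j}f_i,\ f_j\Bigr)\prod_{i>j}\mathbb Ef_i .$$
With primes denoting evaluation in $\omega'$, the $j$-th covariance is
$$\tfrac12\,\mathbb E\Bigl[\Bigl(\prod_{i<j}f_i-\prod_{i<j}f'_i\Bigr)(f_j-f_j')\Bigr].$$

Delete $w$ and all variable nodes erased in neither pattern, and consider the component behind edge $j$. Suppose that it is not also behind an edge $i<j$. Exchanging $\omega$ and $\omega'$ on this component preserves the measure and reverses the sign of the integrand. So this event contributes zero. After including the independent factor $\omega_w$, we obtain a term (10) whose family consists of the cycles using edge $j$ and some edge $i<j$.

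A given cycle occurs in at most two families for each output coordinate, and it occurs for only two input coordinates. Its occurrences therefore have total weight $O(r)$ in the norm. It is live with probability at most $\mathrm{wt}(C)$. The same decomposition holds in the model, where $C$ is the only cycle and side inputs are exchanged together with their nodes. This proves the first three bounds.

*Step 2.* Replace (10) by $\sum_{C\in\mathcal C}a\,\mathbb E[Z;\,C\text{ is live}]$. A second live cycle through $w$ contains a live ear of $C$, so the error is at most $\sum_{C\in\mathcal C}\mathrm{wt}(C)\Theta(C)$.

*Step 3.* It remains to show that $a\,\mathbb E[Z;\,C\text{ is live}]$ is within $O(\mathrm{wt}(C)\Theta(C))$ of its value in the model. If $C$ has a chord, then $\Theta(C)\ge1$ and there is nothing to prove. Otherwise, condition on both erasure patterns on $C$. Compute each side input after deleting all other edges at the nodes of $C$. If no ear is live, $Z$ is the same function of these inputs as in the model.

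The joint law of these inputs is within total variation distance $O(\Theta(C))$ of the product of its marginals. To see this, compute each input in its own independent erasure pattern, revealing only its erased component and the adjacent variable nodes. Interleave these explorations, and give each variable node the state in which it is first revealed. This defines a single pattern with the correct law. It agrees with all the explorations unless some node revealed in two patterns is erased in one of them. In that case there is an ear whose inner variable nodes are each erased in one of the two patterns belonging to its end edges. This has probability at most $\Theta(C)$. Apply the coupling separately to $\omega$ and $\omega'$.

Finally, on each side edge, the marginal mean differs from the true mean by at most the total weight of the ears using that edge. The same estimate applies to the factors $\mathbb Ef_i$ of $a$, which all belong to side edges. These differences sum to $O(\Theta(C))$. ∎

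### B. Summing the flux

Define $J$ from the true means on all edges, so that (6) holds. Define $S(v)$, $m_v$ and the set $H$ of $\delta$-critical nodes from the inputs $\mathbb EF_e$. Let $p$ and $N_k$ be as before. We will choose $\delta$ small in terms of $l$, and then choose $\zeta$ small.

All $x$-coordinates are at most $\epsilon$, and all $y$-coordinates are at most $1-(1-\epsilon)^{r-1}$, which is bounded away from 1. Taylor's formula and Lemma 4 turn (6) into
$$\mathbb ES(o)+\Bigl\langle\sum_C\Lambda(C)\Bigr\rangle=O(r)\Bigl\langle\sum_Ck\,\mathrm{wt}(C)\Theta(C)+\sum_w\Omega(w)^2\Bigr\rangle,\tag{11}$$
where
$$\Lambda(C)=\sum_{w\in C}\nabla J(\mathbf x^\circ(w))\cdot D^C(w)=O(rk\,\mathrm{wt}(C)).$$

**Lemma 5.** *The right side of (11) is $O(\zeta r)\bigl\langle\sum_C(d_0\epsilon)^k\bigr\rangle$.*

*Proof.* A cycle together with an ear forms either three paths with common ends or two cycles with one common node. Such a subgraph arises from at most three pairs of a cycle and an ear. Assign it to a pair whose ear has the largest number $j$ of inner variable nodes, and let the cycle $C'$ of that pair have length $2k'$.

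There are no 4-cycles, so $j\ge1$. The subgraph has $N=k'+j\le3j+2$ variable nodes. Its contribution is at most
$$3N(2\epsilon)^N\le(d_0\epsilon)^{k'}\,(O(\epsilon))^j .$$
By (8), a given $C'$ is assigned at most $(6j+4)^2l^2(\zeta r)^j$ such ears. Summing over $j\ge1$ gives $O(\zeta)(d_0\epsilon)^{k'}$.

For the second sum, the Cauchy–Schwarz inequality gives
$$\Omega(w)^2\le\Bigl(\sum_{C\ni w}\frac{(d_0\epsilon)^k}{k}\Bigr)\Bigl(\sum_{C\ni w}k\,(4\epsilon/d_0)^k\Bigr).$$
The last factor is $O(\zeta)$ by (8). Now sum over $w$. ∎

**Lemma 6.** *If $\delta$, and then $\zeta$, are small enough, and $|\epsilon/\epsilon_{\rm BP}-1|\le\delta_0$, then every cycle with all its variable nodes in $H$ satisfies $\Lambda(C)\ge\frac12d_0r(d_0\epsilon)^k$.*

*Proof.* By Lemma 4, each coordinate of $D(w)$ is $O(\zeta)$. At a check node, so is the sum of the absolute values of the input coordinates. Also, the outputs of any one check node differ from each other by $O(\epsilon)$, and in the model they differ from $\bar b_c$ by $O(\epsilon)$. Hence all $y$-coordinates at nodes of $C$, in $\Gamma$ and in the model, are within $\delta+O(\zeta)\le2\delta$ of $y_*$.

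It follows that Lemma 3(b) applies to the model. It also follows that the gradients of $J$ at all these vectors agree coordinatewise up to factors $1+O(\delta)$.

On an edge of the model cycle, the true message, the message $F_e$ and the unrolled message can be coupled to coincide unless all nodes of $C$ are open. Their means thus differ by at most $M$. By (1), the side outputs differ from their tree-rule values by $O(kM)$. Hence $\|D^C(w)\|=O(rkM)$, and
$$\Lambda(C)=\sum_{w\in C}\bigl[J(\mathbf x(w))-J(\mathbf x^\circ(w))\bigr]_{\rm model}+O(\delta rk^2M).$$

In $\sum_wJ(\mathbf x(w))$ the edges of $C$ cancel. So this sum equals $W(C)+\sum_vS(v)$, with $S$ evaluated at the unrolled means of the model. Since $S$ has bounded gradient here, $\sum_wJ(\mathbf x^\circ(w))$ equals the same $\sum_vS(v)$ up to $O(kM)$. Therefore
$$\Lambda(C)\ge\bigl(d_0-O(\delta)-O(1/r)\bigr)rk^2M,$$
and $M\ge(d_0\epsilon)^k$. ∎

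For small $\zeta$, Lemma 6 absorbs the error of Lemma 5 on every cycle whose variable nodes all lie in $H$. Charge each remaining cycle, together with its error, to its variable nodes outside $H$. By (9), each such node receives $O(\zeta)$. With $s=s(l,\delta)$ from Lemma 2, we obtain
$$\mathbb E[S(o);o\in H]+s\,\mathbb E[m_o;o\notin H]+\sum_k\psi_kN_k\le d_2\zeta(1-p),\tag{12}$$
where $d_2$ is a constant and $\psi_k>0$ again depends only on $l,r,k$.

The random walk from a variable node through a check node to a variable node has second eigenvalue at most $(1+\zeta)/l\le1/2$. So $\mathbf G$ is expanding with $h=1/2$. As in the proof of Lemma 6, a node of $\partial H$ has an input within $2\delta$ of $y_*$, and so $m_v\ge1/2$. Hence
$$\mathbb E[m_o;o\notin H]\ge p(1-p)/4.\tag{13}$$

Suppose first that $\epsilon<\epsilon_{\rm BP}$. Lemma 2(a) and (12) exclude $p=1$. Then (12) and (13) give $p\le4d_2\zeta/s$ and $\mathbb E[m_o;o\notin H]\le d_2\zeta/s$. Thus $\mathbb Em_o=O(\zeta)$.

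Suppose next that $\mathbf G$ has positive cycle density and that $\epsilon>\epsilon_{\rm BP}$. If $p\ge8d_2\zeta/s$, then (12) and (13) give
$$d_2\zeta(1-p)+\psi_kN_k\le O(\epsilon/\epsilon_{\rm BP}-1).$$
But $N_k\ge\varphi-d'(1-p)$, where $d'=d'(l,r,k)$ bounds the size of a ball of radius $k$. These two inequalities are incompatible when $\epsilon$ is close enough to $\epsilon_{\rm BP}$, independently of $\Gamma$. So $p<8d_2\zeta/s$. Taking also $\epsilon/\epsilon_{\rm BP}-1\le\zeta$, we again get $\mathbb Em_o=O(\zeta)$ from (12).

Finally, fix an edge $e$ at $o$. If $o$ is never recovered, then $o$ is erased, and either $F_e=1$ or a cycle through $o$ is completely erased. Since $F_e$ is independent of the erasure of $o$, (9) gives
$$\mathrm{P_b}(\mathbf G,\epsilon)\le\epsilon\,\mathbb Em_o+\mathbb E\,\Omega(o)=O(\zeta\epsilon).$$
This is at most $\eta\epsilon_{\rm BP}$ for small $\zeta$. ∎

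## VI. Numerical calculations

The formula of Theorem 1 gives the following values.

| $(l,r)$ | $\epsilon_{\rm BP}$ | $\theta_2$ | $\theta_3$ | $\theta_4$ |
|---|---|---|---|---|
| $(3,4)$ | 0.6474 | 0.024 | 0.013 | 0.0044 |
| $(3,6)$ | 0.4294 | 0.0089 | 0.0033 | 0.00071 |
| $(4,8)$ | 0.3834 | 0.0064 | 0.00082 | 0.000076 |

In the $(3,6)$ case with $k=2$ and $q=1/4$, every check node lies on a 4-cycle. Equation (4) applies with
$$U=a+\bar a\,\bar b^{\,2},\qquad V=\bar a^{\,2}+2a\bar ab .$$
Solving it numerically gives a threshold of about $0.4313$. The first-order prediction is $0.4317$.

The arrangement of 4-cycles can matter when $r$ is small. Let $l=3$. Take $r$-regular graphs of growing girth and regard their vertices as check nodes. Replace each edge by two variable nodes, one joined to each end, and join both to two new check nodes. Fill the remaining sockets with further variable nodes, creating only $o(n)$ other cycles of each length. The resulting codes have asymptotically disjoint 4-cycles.

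A two-way infinite path of edges whose two variable nodes are both erased yields a stopping set. Such paths occur with positive probability when $(r-1)\epsilon^2>1$, so the threshold is at most $(r-1)^{-1/2}$. For $r=4$ and $r=5$ this is about $0.577$ and $0.5$, whereas $\epsilon_{\rm BP}$ is about $0.647$ and $0.518$. Hence $\mathcal E_3$ must contain $(4,2)$ and $(5,2)$.

## VII. Outlook

We have not determined the smallest possible sets $\mathcal E_l$, and we know of no necessary exception with $k\ge3$. Theorem 3 needs large $r$ because its error terms count all erased paths, including those that carry no influence. A sharper count might extend it to expanders of large constant girth for every $(l,r)$.

Our results concern the waterfall. They do not say that short cycles are harmless for the error floor or for the block error probability.

The coefficient of $k$ in $A_k-B_k$ equals $-(1-\mu)(l-1)x_*f''(x_*)$, where $f(x)=\epsilon_{\rm BP}(1-\bar x^{\,r-1})^{l-1}$. Long cycles therefore help because the density evolution map is concave where it touches the diagonal. It would be interesting to know whether the same mechanism makes the cycle-free threshold a worst case on other binary memoryless symmetric channels.
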